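# Adversarial Amplification: Reducing Confidence Gives a Fixed Kernel Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Reducing confidence along adversarial directions (RCAD) trains a classifier to be uncertain on inputs generated from its own gradients. These inputs bring no new information, and it has been unclear how much data they can save. We prove that they can reduce the sample complexity from nearly $d^2$ to order $d$, in a model whose features never change. On the XOR Gaussian mixture in dimension $d$, a quadratic kernel machine trained with RCAD reaches the Bayes error as soon as $n/d\to\infty$. No learner can do so with fewer samples. In contrast, the same machine stays at chance up to $n=d^{2-\kappa}$, for every $\kappa>0$, under any loss on the training points and under adversarial training with a bounded Euclidean radius. No other kernel, used in the standard way, has nontrivial squared error in that range. The proof shows that large adversarial steps turn training into a matrix Riccati flow, which amplifies a faint trace of the true feature until it dominates the memorized noise.

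## 1 Introduction

An overparameterized classifier can fit its training set by memorizing noise. For kernel machines, and for wide networks in the neural tangent kernel (NTK) regime [5], this has a known cost. A quadratic rule that depends on a few hidden directions of $\mathbb R^d$ has $O(d)$ parameters, yet it takes about $d^2$ samples to learn [9, 15]. The usual remedy is to learn the features.

Setlur, Eysenbach, Smith and Levine [10] proposed a regularizer that acts only on predictions. Their method, RCAD, moves each training input a long way along the gradient of its loss and maximizes the predictive entropy at the new point. It improves test accuracy on image benchmarks, most of all when data are scarce. Their theory concerns a linear classifier and a surrogate objective, and it does not show that competing methods need more samples. They leave nonlinear models, and the NTK setting in particular, to future work.

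We ask whether uncertainty on self-generated examples can replace a polynomial factor of real data. The kernel regime gives a strict test, because any gain must come from the regularizer and not from feature learning.

Our main contribution is a positive answer, with the optimal sample size. We analyze the training dynamics with the logistic loss, the Shannon entropy and one large gradient step. The result covers a class of quadratic problems with a low-dimensional true feature. Table 1 states it for the XOR mixture. The lower bounds show that two ingredients of RCAD are both needed here: the inputs must be perturbed, and confidence on the perturbed inputs must be pushed *down*.

**Table 1.** The XOR Gaussian mixture at any fixed signal-to-noise ratio. Here $\kappa>0$ is arbitrary.

| Method | Samples | Outcome |
|---|---|---|
| Quadratic kernel, any loss on the training points | $d\le n\le d^{2-\kappa}$ | error $\to1/2$ |
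| Quadratic kernel, adversarial training of bounded radius | $d\le n\le d^{2-\kappa}$ | error $\to1/2$ |
| Any kernel, any expansion over the training points | $n\le d^{2-\kappa}$ | trivial squared error |
| **Quadratic kernel, RCAD** | $n/d\to\infty$ | **error $\to$ Bayes error** |
| Any learner | $n=O(d)$ | error bounded away from Bayes |

## 2 Related Work

**Low confidence on auxiliary inputs.** Universum learning [16] asks for uncertain predictions on a supplied set of non-examples. Confidence-calibrated adversarial training [11] lowers confidence on adversarial examples in order to reject attacks. RCAD [10] uses them to improve clean accuracy. We know of no earlier sample-complexity separation for RCAD with a nonlinear classifier.

**Kernels and feature learning.** Wei et al. [15] separate a regularized network from its NTK on an XOR-type distribution. Glasgow [4] proves that SGD learns Boolean XOR from nearly $d$ samples. Refinetti et al. [9] derive the gap between $d$ and $d^2$ for the XOR Gaussian mixture by methods of statistical physics. In each case the successful learner changes its features. Our bound for arbitrary kernels adapts the standard dimension argument (see [6]) to inputs whose law depends on the target.

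**Input gradients of kernel machines.** The closest positive results are recursive feature machines [8] and the reweighted kernel machines of Zhu et al. [18]. The latter authors show that the gradient of a poor kernel predictor can reveal the relevant coordinates. Both methods use gradients to build a new kernel, whereas ours stays fixed. Adversarial examples and adversarial training for kernels are studied in [12, 17].

**Techniques.** We compare Riccati flows in the semidefinite order, a classical device that Ben Arous et al. [1] apply to quadratic networks. There the Riccati equation comes from factorized weights. Here the model is linear in its parameters and the equation comes from the adversarial step. Our small-step analysis follows the idea of a slow drift along the interpolating solutions [7]. Lemma 9 uses the usual resolvent formula for spiked eigenvectors [2].

## 3 RCAD on a Quadratic Kernel Machine

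**Notation.** The sample $(x_i,y_i)_{i\le n}$ is i.i.d., and $\hat{\mathbb E}$ is the average over it. Matrices carry the trace inner product, the Frobenius norm $\|\cdot\|_F$ and the operator norm $\|\cdot\|$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ may depend on any quantity that is held fixed.

For a symmetric matrix $A$, set
$$\Phi(x)=xx^\top-I,\qquad f_A(x)=\langle A,\Phi(x)\rangle,\qquad p_A(y\mid x)=\sigma(yf_A(x)),$$
where $\sigma$ is the logistic function. The test error is $\operatorname{err}(A)=\Pr(\operatorname{sign}f_A(x)\ne y)$, with $\operatorname{sign}0=1$. Up to a constant, the kernel $\langle\Phi(x),\Phi(x')\rangle$ is the first-layer NTK of a network with units $\langle w,x\rangle^2-\|w\|^2$.

**The training dynamics.** Write $m_i=y_if_A(x_i)$. RCAD generates
$$\tilde x_i=x_i-\alpha\nabla_x\log p_A(y_i\mid x_i)=x_i-2\alpha\sigma(-m_i)y_iAx_i,$$
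and maximizes $\hat{\mathbb E}[\log p_A(y\mid x)+\lambda\mathcal H_A(\tilde x)]$, where $\mathcal H_A$ is the predictive entropy. Put $\tilde m_i=y_if_A(\tilde x_i)$ and $\psi(t)=t\sigma(t)\sigma(-t)$. As is customary in adversarial training, we treat $\tilde x_i$ as data when differentiating. With weight decay $\mu$, this gives
$$\dot A=\hat{\mathbb E}\big[\sigma(-m)\,y\,\Phi(x)-\lambda\psi(\tilde m)\,y\,\Phi(\tilde x)\big]-\mu A.\tag{1}$$
Theorem 7 also covers differentiation through $\tilde x_i$.

Fix $\lambda>0$. Let $m_*>0$ be the solution of $\lambda m\sigma(m)=1$, and let $p_*=\sigma(-m_*)=\lambda\psi(m_*)$. As in [10], we start from an empirical risk minimization (ERM) solution. We take the matrix $A_0$ of least Frobenius norm with all margins equal to $m_*$. It minimizes the cross-entropy with label smoothing $p_*$, and it is a multiple of the ridgeless least-squares solution.

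**Setup.** Fix $r$ and a law for $(y,z)\in\{\pm1\}\times\mathbb R^r$, with $y$ uniform and $z$ sub-Gaussian. Let $u_1,\dots,u_r$ be unknown orthonormal vectors, let $P$ project onto their span, and let $Q=I-P$. The input is
$$x=\sum_jz_ju_j+\xi,\qquad \xi\sim\mathcal N(0,Q)\text{ independent of }(y,z).$$
Thus $z$ is the true feature and $\xi$ is spurious in the sense of [10]. We assume
$$\mathbb E[zz^\top]=\operatorname{diag}(v_j)\ \text{ with all }v_j>1,\qquad\mathbb E[yzz^\top]=\operatorname{diag}(\theta_j),$$
and write $\Theta=\sum_j\theta_ju_ju_j^\top$. There are two main examples.

- *XOR mixture.* Class $+1$ is an equal mixture of $\mathcal N(\pm\beta u_1,I)$, and class $-1$ is an equal mixture of $\mathcal N(\pm\beta u_2,I)$, with $\beta>0$. Labels are then flipped with probability $q<1/2$. Here $v_1=v_2=1+\beta^2/2$ and $\theta_1=-\theta_2=(1-2q)\beta^2/2$. The Bayes rule is $\operatorname{sign}(z_1^2-z_2^2)$.
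- *One-bit phase retrieval.* Take $x\sim\mathcal N(0,I)$ and $y=\operatorname{sign}(\langle u_1,x\rangle^2-1)$, and balance the classes by randomly discarding negative examples. Positive examples are the minority, so the balanced law has $v_1>1$ and $\theta_1>0$. In this example the original unlabeled inputs say nothing about $u_1$.

**Informal understanding.** To first order, $\tilde m_i=m_i-\alpha\sigma(-m_i)\|\nabla f_A(x_i)\|^2$. Lowering confidence at $\tilde x_i$ therefore *increases* the input gradient, where adversarial training decreases it. Near margin $m_*$, the two gradients in (1) have equal weights and opposite signs, so the noise terms $\xi_i\xi_i^\top$ cancel. What remains is approximately
$$\dot B=HB+BH-BMB,\qquad B=2p_*\alpha A,\quad H=\hat{\mathbb E}[xx^\top]-\tau I,\quad M=\hat{\mathbb E}[yxx^\top],$$
where $\tau$ is proportional to the weight decay. The linear terms are a power iteration. The quadratic term stops it once the step is as long as the true feature.

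## 4 Baselines: How Many Samples Are Needed Without RCAD?

The first bound holds even if an oracle chooses the coefficients and the perturbations.

**Proposition 1 (the same kernel).** *Fix $\kappa>0$. Suppose $n\ge d$ and $(1+R^2)\sqrt n\le d^{1-\kappa}$. W.h.p., $\operatorname{err}(A)=\frac12+o(1)$ uniformly over all $A$ of either form:*

*(a) $A=\sum_ia_iy_i\Phi(x_i)$, with arbitrary real $a_i$;*

*(b) $A=a_0A_0+\sum_iy_i\int\Phi(x_i+\delta)\,\pi_i(d\delta)$, where $a_0\ge0$ and the $\pi_i$ are finite nonnegative measures on $\{\|\delta\|\le R\}$.*

Form (a) contains all iterates of gradient descent, from $0$ or $A_0$, on any loss of the training predictions. This includes label smoothing and confidence penalties, with or without weight decay and early stopping. Form (b) contains the gradient flow of cross-entropy on perturbed inputs that keep their labels. It therefore covers adversarial training and augmentation of Euclidean radius at most $R$.

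**Proposition 2 (every kernel).** *Take the XOR mixture with $(u_1,u_2)$ uniformly random and $n\le d^{2-\kappa}$. Let $K$ be any kernel, fixed in advance for each $d$, with $K(x,\cdot)\in L^2(\mathcal N(0,I))$ for all $x$. W.h.p., every $f\in\operatorname{span}\{K(x_i,\cdot)\}$ has $\mathbb E(f(x)-y)^2\ge1-o(1)$.*

The last bound is a routine use of Fano's inequality.

**Proposition 3 (every learner).** *For each $C_0$ there is $c>0$ with the following property. If $n\le C_0d$ and $d$ is large, every learner has expected error at least $c$ above the Bayes error on the XOR mixture, for some $(u_1,u_2)$.*

## 5 Analysis: How Many Samples Does RCAD Need?

Put $\nu=\sqrt n/d$. The ERM solution already contains the right rule, but at a relative size of only $\nu$.

**Lemma 4 (the true feature before RCAD).** *If $n/d\to\infty$ and $n\le d^{2-\kappa}$, then w.h.p.*
$$\|A_0\|_F=(m_*+o(1))\nu,\qquad PA_0P=m_*\nu^2(\Theta+o(1)).$$

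Our main result says that RCAD amplifies this trace and then keeps it.

**Theorem 5 (large steps).** *Suppose every $\theta_j\ne0$. Fix $\gamma\in(\frac13,\frac12)$ and $\tau\in(1,\min_jv_j)$. Let $n/d\to\infty$ with $n=d^{1+o(1)}$, and take $\alpha=d^\gamma$ and $\mu=4\tau p_*^2\alpha$. W.h.p., the solution of (1) from $A_0$ exists for all time and satisfies:*

*(i) Uniformly in $t\ge0$ and $i\le n$, we have $m_i=m_*+o(1)$ and $\|\tilde x_i-x_i\|\le d^{\gamma/2}$.*

*(ii) Uniformly in $t\ge C\alpha^{-1}\log d$,*
$$\|2p_*\alpha A_t-B_*\|_F=o(1),\qquad B_*=\sum_j\frac{2(v_j-\tau)}{\theta_j}u_ju_j^\top.$$

*The same holds for the discrete updates with learning rate $d^{-C}$, which reach (ii) in polynomially many steps.*

Expanding $x$ in terms of $z$ and $\xi$ gives
$$\mathbb E\langle N,\Phi(x)\rangle^2\le C\|N\|_F^2\quad\text{for all symmetric }N.\tag{2}$$
Hence $\operatorname{err}(A_t)=\operatorname{err}(B_*)+o(1)$ whenever $f_{B_*}(x)\ne0$ almost surely. In our two examples, $f_{B_*}$ is a positive multiple of $z_1^2-z_2^2$ and of $z_1^2-1$, respectively. Samples beyond the first $d\log d$ can be discarded, so we obtain the following.

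**Corollary 6 (optimal sample complexity).** *Whenever $n/d\to\infty$, RCAD attains the Bayes error on the XOR mixture and vanishing error on one-bit phase retrieval. It does so while fitting every label that it trains on, including the flipped ones.*

We draw three consequences.

(i) **The sign of the regularizer is decisive.** Proposition 1(b) applies with $R=d^{\gamma/2}$. So no nonnegative combination of the very examples that RCAD generates, each with its original label, beats chance.

(ii) **The steps are as large as the true feature.** For XOR with $q=0$ and $\tau=1+\beta^2/4$, we get $B_*=u_1u_1^\top-u_2u_2^\top$. The limiting step $x\mapsto x-yB_*x$ erases the coordinate that carries the example's cluster mean.

(iii) **The spurious component is outgrown, not erased.** The proof shows that, outside an $r$-dimensional subspace, $A_t$ changes by only $o(\|A_0\|_F)$. The normalized classifier loses its dependence on the noise because the true feature grows.

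At the price of early stopping and a small step, we can drop the weight decay and cover nearly all sample sizes between $d$ and $d^2$.

**Theorem 7 (small steps).** *Suppose $v_1=\dots=v_r$ and $\Theta\ne0$. Let $n/d\to\infty$, $n\le d^{2-\kappa}$ and $\mu=0$. From $A_0$, run either (1) or exact gradient ascent on the RCAD objective. There is $\alpha_0(d,n)>0$ such that, for $0<\alpha\le\alpha_0$ and $t=\alpha^{-1}\log^2d$, w.h.p. all training margins are $m_*+o(1)$ and*
$$\big\|A_t/\|A_t\|_F-\Theta/\|\Theta\|_F\big\|_F=o(1).$$

This limit is again the Bayes rule in both examples.

## 6 Conclusion

Reducing confidence on self-generated examples can save a factor of nearly $d$ in sample size without any change of features. A spectral method designed for these problems attains the same rate. Our results show that a generic regularizer carries out such a method by itself.

The results have limits. They concern the quadratic kernel, start from ERM, and need the true feature to have larger variance than the noise after class balancing. The test logits in Theorem 5 are of order $1/\alpha$, so the guarantee is for accuracy and not for calibration. Proposition 1 does not cover MixUp or perturbations of larger radius. Kernels with a linear component, including the ReLU NTK, remain open.

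## Appendix Outline

Appendix A contains the technical lemmas and the proofs for Section 5. Appendix B contains the proofs for Section 4.

## A Proofs for Section 5

**Informal proof outline.** The training features are nearly orthogonal (Lemma 8). The sample covariance has approximate eigenvectors close to the $u_j$, and no training point aligns with them (Lemma 9). The rest is deterministic. The margins relax much faster than anything else, which pins the weights in (1). We remove this fast motion by a projection and trap the remaining Riccati flow between two diagonal barriers.

### A.1 Technical Lemmas

We use three published estimates.

- **(T1)** [14, Theorem 5.39 and Remark 5.40]. For $k$ i.i.d. vectors in $\mathbb R^d$ of bounded sub-Gaussian norm, the empirical second-moment matrix is within $C\max(\delta,\delta^2)$ of its mean in operator norm, with probability at least $1-2e^{-ct^2}$. Here $\delta=(\sqrt d+t)/\sqrt k$.
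- **(T2)** [14, Theorem 5.48]. Let $N$ have at most $n$ rows and columns, with independent rows $N_i$ of common second moment $\Sigma$. Then $\mathbb E\|N\|\le\sqrt{n\|\Sigma\|}+C(\log n\cdot\mathbb E\max_i\|N_i\|^2)^{1/2}$.
- **(T3)** [3]. A nonzero quadratic polynomial $p$ of a standard Gaussian vector satisfies $\Pr(|p|\le\delta(\mathbb Ep^2)^{1/2})\le C\sqrt\delta$.

Let $X$ have rows $x_i$, and write $\Phi_i=\Phi(x_i)$ and $\hat\Sigma=X^\top X/n$. On symmetric matrices, define
$$(\mathcal XN)_i=y_i\langle\Phi_i,N\rangle/d,\qquad\mathcal X\mathcal X^*=I+\Delta,\qquad\mathcal X^+=\mathcal X^*(I+\Delta)^{-1}.$$
Then $\mathcal S=\mathcal X^+\mathcal X$ is the orthogonal projection onto $\operatorname{span}\{\Phi_i\}$, and $A_0=(m_*/d)\mathcal X^+\mathbf 1$. Put $\Pi=\mathrm{Id}-\mathcal S$. The letter $L$ denotes a fixed power of $\log d$, which may change between occurrences.

**Lemma 8 (training features).** *If $d\le n\le d^{2-\kappa}$, then w.h.p.:*

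*(a) $\|x_i\|^2=d+O(L\sqrt d)$ and $\|Px_i\|\le L$ for all $i$, and $\|X\|^2\le Cn$. Every submatrix of $X$ with at most $d/\log n$ rows has squared norm at most $Cd$. If $n/d\to\infty$, then $\|\hat\Sigma-\mathbb Exx^\top\|$ and $\|\hat{\mathbb E}[yxx^\top]-\Theta\|$ are $o(1)$.*

*(b) $\|\Delta\|\le L\nu$, and $\|\mathcal X^*a-Q(\mathcal X^*a)Q\|_F\le L\nu\|a\|_2$ for all $a$.*

*(c) $\|\mathcal X^+a\|\le C\|a\|_\infty+L\nu\sqrt{n/d}\,\|a\|_2$ for all $a$.*

*Proof.* Part (a) follows from sub-Gaussian and chi-squared tails and from (T1). We apply (T1) to the whole sample, to each class, and to each of the at most $e^d$ subsets of size $\lfloor d/\log n\rfloor$.

For (b), define $\mathcal X_0$ like $\mathcal X$ but with $\Phi_i^0=Q\Phi_iQ=\xi_i\xi_i^\top-Q$. We have
$$|\langle\Phi_i-\Phi_i^0,N\rangle|\le L(\|N\|_F+\|PNx_i\|),\qquad\sum_i\|PNx_i\|^2\le Cn\|N\|_F^2.$$
Thus $\|\mathcal X-\mathcal X_0\|\le L\nu$, which is the second claim.

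Let $K$ be the Gram matrix of the $\Phi_i^0$, and let $K^{\rm o}$ be its off-diagonal part. The diagonal entries are $d^2(1+O(Ld^{-1/2}))$. Each off-diagonal entry is a Gaussian polynomial of degree four with second moment $O(d^2)$. Hypercontractivity therefore gives $\mathbb E\max_{i\ne j}K_{ij}^2\le Ld^2$.

Averaging over subsets $T\subset[n]$ gives $\mathbb E\|K^{\rm o}\|\le4\max_T\mathbb E\|K_{T,T^c}\|$. Given the points in $T^c$, the rows of $K_{T,T^c}$ are independent with second moment $2K_{T^c,T^c}$. By (T2),
$$\mathbb E\|K^{\rm o}\|\le C\sqrt{n(d^2+\mathbb E\|K^{\rm o}\|)}+Ld\sqrt n.$$
Hence $\mathbb E\|K^{\rm o}\|\le Ld^2\nu$. Markov's inequality and $d^{-1/2}\le\nu$ prove the first claim.

For (c), split $a$ into its $k=\lfloor d/\log n\rfloor$ entries of largest magnitude and the rest. The remaining entries are at most $\|a\|_2/\sqrt k$ in magnitude. By (a),
$$d\,\|\mathcal X^*a\|\le Cd\|a\|_\infty+Cn\|a\|_2/\sqrt k+\sqrt n\|a\|_2.$$
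Finally, $\|(\mathcal X^+-\mathcal X^*)a\|_F\le L\nu\|a\|_2$ by (b). ∎

**Lemma 9 (principal directions).** *If also $n/d\to\infty$, then w.h.p. there are orthonormal vectors $\hat u_j=u_j+o(1)$ and numbers $\ell_j=v_j+o(1)$ with*
$$\|\hat\Sigma\hat u_j-\ell_j\hat u_j\|\le\nu,\qquad\max_i|\langle\hat u_j,x_i\rangle|\le L,\qquad\hat{\mathbb E}\langle\hat u_j,x\rangle^4\le C.$$
*Moreover, $\ell_j=\ell_k$ whenever $v_j=v_k$.*

*Proof.* Let $Z_j=Xu_j$, $\Xi=XQ$ and $W=\Xi\Xi^\top/n$. The matrix $W$ has rank at most $d$ and norm $1+o(1)$. So the equation $\ell=v_jn^{-1}\operatorname{tr}(I-W/\ell)^{-1}$ has a unique solution $\ell_j=v_j+O(d/n)$ near $v_j$. Put
$$R_j=(I-W/\ell_j)^{-1},\qquad q_j=(\ell_jI-\Xi^\top\Xi/n)^{-1}\Xi^\top Z_j/n,\qquad u_j'=u_j+q_j.$$
Direct multiplication gives $Xu_j'=R_jZ_j$ and $Q\hat\Sigma u_j'=\ell_jq_j$. It also gives
$$u_k^\top\hat\Sigma u_j'=Z_k^\top R_jZ_j/n,\qquad q_k^\top q_j=Z_k^\top WR_kR_jZ_j/(n\ell_k\ell_j).$$

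Condition on the $Z_j$ and on the spectrum of $W$. The eigenvectors of $W$ are then Haar distributed. Let $F$ be a function of $W$ with bounded norm. Its quadratic form at a fixed unit vector has mean $\operatorname{tr}F/n$ and variance $O(1/n)$. By polarization,
$$Z_k^\top FZ_j/n=v_j\delta_{jk}\operatorname{tr}F/n+O_{\mathbb P}(n^{-1/2}).$$
Therefore $\|\hat\Sigma u_j'-\ell_ju_j'\|$ is $O_{\mathbb P}(n^{-1/2})$, as is $\langle u_j',u_k'\rangle$ for $j\ne k$, and $\|q_j\|=o_{\mathbb P}(1)$. Define $\hat u_j$ by Gram–Schmidt. The first bound follows because $n^{-1/2}=o(\nu)$.

The conditional law of $R_jZ_j$ is invariant under rotations that fix $Z_j$. So $R_jZ_j=O(1)Z_j+O(\sqrt n)\vartheta$, where $\vartheta$ is uniform on the unit sphere of $Z_j^\perp$. W.h.p., $\|\vartheta\|_\infty\le L/\sqrt n$ and $\|\vartheta\|_4^4\le C/n$. This gives the other two bounds. ∎

Let $\hat P=\sum_j\hat u_j\hat u_j^\top$, $\hat Q=I-\hat P$ and $\hat\Theta=\sum_j\theta_j\hat u_j\hat u_j^\top$. We write $N_{11}=\hat PN\hat P$, $N_{12}=\hat PN\hat Q$, and similarly $N_{21}$ and $N_{22}$. For symmetric $N$ with $N_{22}=0$, Lemma 9 gives $|\langle\Phi_i,N\rangle|\le L(\|N\|+\|N_{12}x_i\|)$. Together with the fourth-moment bound, this yields
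$$\|\mathcal XN\|_2\le C\nu\|N\|\qquad\text{if }N=N_{11},\tag{3}$$
$$\|\mathcal XN\|_2\le L\nu\|N\|,\qquad\|\mathcal XN\|_\infty\le L\big(\|N\|/d+\|N_{12}\|/\sqrt d\big)\qquad\text{if }N_{22}=0.\tag{4}$$

### A.2 Proof of Lemma 4

By Lemma 8(b),
$$\|A_0\|_F^2=(m_*/d)^2\,\mathbf 1^\top(I+\Delta)^{-1}\mathbf 1=(m_*^2+o(1))\nu^2.$$
If $N=N_{11}$ and $\|N\|\le1$, then (3) gives
$$\langle A_0,N\rangle=\frac{m_*}{d}\big\langle(I+\Delta)^{-1}\mathbf 1,\mathcal XN\big\rangle=m_*\nu^2\,\hat{\mathbb E}[y\langle\Phi(x),N\rangle]+o(\nu^2).$$
By Lemma 8(a) and $\hat{\mathbb E}y=o(1)$,
$$(A_0)_{11}=m_*\nu^2(\hat\Theta+o(1)).\tag{5}$$
The same argument works with $P$ in place of $\hat P$. ∎

### A.3 Proof of Theorem 5

**Rescaling.** Put
$$s=2p_*\alpha,\quad B=sA,\quad\zeta=s\nu,\quad\epsilon=s\nu^2,\quad g=\tau-1,\quad h_j=\ell_j-\tau,$$
and multiply time by $p_*s$. In this proof, $\tilde O$ hides fixed powers of $(n/d)\log d=d^{o(1)}$. Since $\frac13<\gamma<\frac12$,
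$$\epsilon\ll\nu\ll1/s\ll\sqrt\epsilon\ll\zeta\ll1.$$
Choose a constant $\iota>0$ so small that each consecutive ratio is at least $d^{4\iota}$. Step 4 imposes one more upper bound on $\iota$.

Define the bounded weights
$$\varrho_i=\frac{\sigma(-m_i)}{p_*},\qquad\omega_i=\varrho_i\frac{\lambda\psi(\tilde m_i)}{p_*},\qquad a_i=\frac{\sigma(-m_i)-\lambda\psi(\tilde m_i)}{p_*}.$$
Then $\tilde x_i=x_i-\varrho_iy_iBx_i$. Expanding $\Phi(\tilde x_i)$ in (1) gives the exact equations
$$\dot B=\tfrac dn\mathcal X^*a+Y,\qquad Y=HB+BH-BMB,\tag{6}$$
$$H=\hat{\mathbb E}[\omega xx^\top]-\tau I,\qquad M=\hat{\mathbb E}[\omega\varrho\,yxx^\top],$$
$$\tilde m_i-m_i=s^{-1}\big(-2\varrho_i\|Bx_i\|^2+\varrho_i^2y_ix_i^\top B^3x_i\big).\tag{7}$$
In particular, $\|H\|,\|M\|\le C$ at all times.

Let $w=m-m_*\mathbf 1$ and $C_1=1+4\max_j(v_j-\tau)/|\theta_j|$. We work on an interval $[0,t^*]$ on which
$$\|w\|_\infty\le d^{-\iota},\quad\|B_{11}\|\le C_1,\quad\|B_{12}\|\le\sqrt\epsilon\,d^{-\iota},\quad\|B_{22}\|\le\epsilon d^\iota,\quad\|B_{22}\|_F\le\zeta d^\iota.\tag{8}$$
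Lemma 8 gives $\|B_0\|=\tilde O(\epsilon)$ and $\|B_0\|_F=O(\zeta)$, so (8) holds strictly at time zero. We will improve every inequality, with bounds independent of $t^*$. By continuity, the solution then exists and satisfies (8) for all time.

**Step 1: the margins stay at $m_*$.** Call a vector in $\mathbb R^n$ *negligible* if its root mean square is $\tilde O(1/s)$ and its maximum norm is $\tilde O(d^{-2\iota})$.

For any matrix $N$, the vector $(\|Nx_i\|^2)_i$ has maximum at most $2d\|N\|^2$. Its root mean square is at most $C\sqrt d\|N\|\|N\|_F$. We apply this to $B_{12}$ and $B_{22}$ in the bound
$$\|Bx_i\|\le L+\|B_{12}x_i\|+\|B_{22}x_i\|.$$
By (7) and (8), $\tilde m-m$ is negligible, and $\|Bx_i\|=\tilde O(\sqrt s\,d^{-\iota})$.

Next, $\|Y\|\le C$ and $\|Y_{22}\|_F\le C\|B\hat Q\|_F\le C\zeta d^\iota$. By (4), $\|\mathcal XY\|_2=\tilde O(\zeta d^\iota)$. So $e'=(n/d)\mathcal XY$ is negligible.

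Let $G(t)=(\sigma(-t)-\lambda\psi(t))/p_*$. Then $G(m_*)=0$ and $k_0=-G'(m_*)>0$. Since $m=(d/s)\mathcal XB$, equation (6) gives
$$\epsilon\dot w=(I+\Delta)a+e',\qquad a_i=G(m_i)+e_i=-(k_0+o(1))w_i+e_i,$$
where $e$ is negligible. Taking the inner product with $w$ gives
$$\tfrac\epsilon2\tfrac{\mathrm d}{\mathrm dt}\|w\|_2^2\le-\tfrac{k_0}2\|w\|_2^2+\tilde O(\sqrt n/s)\|w\|_2.$$
As $w(0)=0$, we get $\|w\|_2=\tilde O(\sqrt n/s)$. Hence $\|\Delta a\|_\infty\le\|\Delta\|\|a\|_2=\tilde O(1/s)$. Each $w_i$ now solves a stable scalar equation with forcing $\tilde O(d^{-2\iota})$. So $w$ is negligible, which improves the first bound in (8).

It follows that $\omega-\mathbf 1$ and $\omega\varrho-\mathbf 1$ are negligible. By Cauchy–Schwarz and Lemma 9, $\|\hat{\mathbb E}[(\omega-1)xx^\top]\hat P\|=\tilde O(1/s)$. Therefore
$$H=\sum_jh_j\hat u_j\hat u_j^\top-g\hat Q+E,\qquad\|E\|=o(1),\quad\|E\hat P\|=\tilde O(1/s),\quad\|M-\hat\Theta\|=o(1).\tag{9}$$

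**Step 2: the noise block stays small.** Remove the fast motion by setting $U=B_0+\Pi B$. The difference $D=B-U$ equals $(s/d)\mathcal X^+w$. By Lemma 8 and Step 1,
$$\|D\|=o(\epsilon),\qquad\|D\|_F=o(\zeta).$$
Since $\Pi\mathcal X^*=0$, we have $\dot U=\Pi Y$.

Write $Y=-2gB+Y'+Y''$, where $Y''=(Y+2gB)_{22}$ and $Y'_{22}=0$. By (8) and (9), $\|Y'\|\le C$ and $\|Y'_{12}\|\le C\sqrt\epsilon$. Then (4) and Lemma 8 give
$$\|\mathcal SY'\|=\tilde O(\epsilon/\sqrt s)=o(\epsilon),\qquad\|\mathcal SY'\|_F=\tilde O(\nu)=o(\zeta).$$
The other part is $Y''=(EB+BE-BMB)_{22}$, where
$$(EB)_{22}=E_{22}B_{22}+E_{21}B_{12},\qquad(BMB)_{22}=(B_{12}+B_{22})^\top M(B_{12}+B_{22}).$$
The block $B_{12}$ has rank at most $r$. So, in either the operator or the Frobenius norm,
$$\|Y''\|_\bullet\le o(1)\|B_{22}\|_\bullet+o(\epsilon).\tag{10}$$

The matrix $V=(U-B_0)_{22}$ starts at zero and satisfies
$$\dot V=-2gV+Y''-(\mathcal SY'+\mathcal SY'')_{22},\qquad B_{22}=V+(B_0+D)_{22}.$$
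Variation of constants gives $\sup_t\|V\|_F\le o(1)\sup_t\|V\|_F+o(\zeta)$. Hence $\|V\|_F$ and $\|Y''\|_F$ are $o(\zeta)$.

Since $\|\mathcal XN\|_\infty\le3\|N\|$ for every symmetric $N$, Lemma 8(c) now gives $\|\mathcal SY''\|\le C\|Y''\|+\tilde O(\epsilon)$. The same argument in operator norm gives $\sup_t\|V\|\le o(1)\sup_t\|V\|+\tilde O(\epsilon)$. Thus
$$\|B_{22}\|=\tilde O(\epsilon),\qquad\|B_{22}\|_F=O(\zeta),$$
which improves the last two bounds in (8).

Using $\mathcal SB=B_0+D$, we can now write
$$\dot U=\mathcal F_t(U):=HU+UH-UMU+S,\qquad S=2gB_0-\mathcal SY''+o(\epsilon),$$
where the error is in operator norm. If $N=N_{11}$ and $\|N\|\le1$, then (3) gives
$$|\langle N,\mathcal SY''\rangle|\le\|\mathcal SN\|_F\|Y''\|_F=o(\nu\zeta)=o(\epsilon).$$
With (5), this shows that
$$\|S\|=\tilde O(\epsilon),\qquad S_{11}=2gm_*\epsilon(\hat\Theta+o(1)).\tag{11}$$

**Step 3: the true feature grows and saturates.** Regard $H$, $M$ and $S$ as given functions of time. Let $b_j$ solve
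$$\dot b_j=2h_jb_j-\theta_jb_j^2+2gm_*\epsilon\theta_j,\qquad b_j(0)=m_*\epsilon\theta_j.$$
Then $b_j$ has the sign of $\theta_j$, and $|b_j|$ increases to $2h_j/|\theta_j|+O(\epsilon)$. Comparison with a logistic equation and with a linear equation gives
$$\frac1{|b_j|}\le\frac{|\theta_j|}{2h_j}+\frac C\epsilon e^{-2h_jt},\qquad|b_j|\le C\min\{1,\epsilon e^{2(h_j+g)t}\}.\tag{12}$$

Fix a small constant $\eta\in(0,\frac12)$. Put $\rho=\epsilon d^\iota$ and $k_j^\pm=1\pm\eta\operatorname{sign}\theta_j$, and define the barriers
$$U^\pm=\sum_jk_j^\pm b_j\,\hat u_j\hat u_j^\top\pm\rho\hat Q.$$
We use two elementary inequalities, valid for symmetric $N,N'$ and any $\delta>0$:
$$\pm(N-N_{11})\preceq\delta\hat P+(\|N\|+\|N\|^2/\delta)\hat Q,\qquad\pm(NN'+N'N)\preceq\delta N^2+N'^2/\delta.$$
Apply the first to $M$ with $\delta=1/\log d$, and to $S$ with $\delta=\epsilon/\log d$. By (9) and (11),
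$$\pm(M-\hat\Theta)\preceq o(1)\hat P+\tilde O(1)\hat Q,\qquad\pm(S-2gm_*\epsilon\hat\Theta)\preceq o(\epsilon)\hat P+\tilde O(\epsilon)\hat Q.$$
Applied in the same way to $B_0$, it gives $U^-(0)\preceq B_0\preceq U^+(0)$.

Apply the second inequality with $N=U^\pm$, $N'=E-E_{22}$ and $\delta=1/\log d$. Here $\|N'\|^2/\delta=\tilde O(s^{-2})=o(\epsilon)$. The remaining block $E_{22}$ contributes only $o(\rho)\hat Q$. Substituting these bounds, we obtain
$$\pm\big(\dot U^\pm-\mathcal F_t(U^\pm)\big)\succeq\sum_j\Big[\eta|\theta_j|\big(k_j^\pm b_j^2+2gm_*\epsilon\big)-o(b_j^2+\epsilon)\Big]\hat u_j\hat u_j^\top+\Big[(2g-o(1))\rho-\tilde O(\rho^2+\epsilon)\Big]\hat Q\succeq0.$$

So the difference $N=U^+-U$ satisfies $\dot N\succeq JN+NJ^\top$, where $J=H-\frac12(U^++U)M$. Variation of constants shows that $N$ stays positive semidefinite. The lower barrier is handled in the same way. Thus
$$U^-\preceq U\preceq U^+.\tag{13}$$
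This improves the second bound in (8).

**Step 4: the cross block stays small.** Identify the range of $\hat P$ with $\mathbb R^r$, and put $\Lambda=\operatorname{diag}(\sqrt{|b_j|})$. By (13),
$$U_{11}=\Lambda\big(\operatorname{diag}(\operatorname{sign}\theta_j)+N\big)\Lambda,\qquad\|N\|\le\eta.$$
The cross block of $\dot U=\mathcal F_t(U)$ is
$$\dot U_{12}=\big(\operatorname{diag}(h_j)-U_{11}M_{11}\big)U_{12}+U_{12}H_{22}+U_{11}E_{12}+\tilde O(\epsilon).$$
The error collects $\hat PEU\hat Q$, $U_{11}M_{12}U_{22}$, $U_{12}MU\hat Q$ and $S_{12}$. These are bounded by (8), (9), (11) and Step 2.

Let $\Gamma=\Lambda^{-1}U_{12}$. We have
$$\dot\Lambda_{jj}/\Lambda_{jj}\ge h_j-\theta_jb_j/2,\qquad\Lambda^{-1}U_{11}M_{11}\Lambda=\operatorname{diag}(\theta_jb_j)+O(\eta).$$
Since $\theta_jb_j>0$, the matrix multiplying $\Gamma$ on the left in $\dot\Gamma$ has symmetric part at most $C\eta I$. Also $H_{22}\preceq(-g+o(1))\hat Q$ and $\|\Lambda^{-1}U_{11}\|\le C$. For small $\eta$, therefore,
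$$\tfrac{\mathrm d}{\mathrm dt}\|\Gamma\|_F\le-\tfrac g2\|\Gamma\|_F+\tilde O\big(1/s+\epsilon\|\Lambda^{-1}\|\big).$$
By (12), $\epsilon\|\Lambda^{-1}\|\le C(\epsilon+\sqrt\epsilon\,e^{-ct})$. Since $\|\Gamma(0)\|_F=\tilde O(\sqrt\epsilon)$, we get $\|\Gamma\|_F=\tilde O(1/s+\sqrt\epsilon\,e^{-ct})$.

Multiplying by $\|\Lambda\|\le C\min\{1,\sqrt\epsilon\,e^{Ct}\}$ gives
$$\|U_{12}\|=\tilde O(1/s+\epsilon^{1/2+c'}),$$
where $c'>0$ depends only on $\tau$ and the $v_j$. We require $\epsilon^{c'}\le d^{-4\iota}$. This improves the third bound in (8) and closes the argument.

**Conclusion.** Step 1 proves (i). By (12), $b_j=2(v_j-\tau)/\theta_j+o(1)$ for all $t\ge C\log d$. So (13) and Steps 2 and 4 give $\|B-B_*\|_F\le C\eta+o(1)$ at those times. As $\eta$ is arbitrary, undoing the time change proves (ii).

All the estimates remain valid if a symmetric term of Frobenius norm at most $d^{-2}=o(\epsilon)$ is added to $Y$. The set $\{\|A\|_F\le1\}$ contains the region (8). On it, the vector field (1) and its derivative are bounded by a fixed power of $d$. With learning rate $d^{-C}$, the linear interpolation of the discrete iterates therefore solves (6) with such an added term. This proves the last claim. ∎

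### A.4 Proof of Theorem 7

**The limiting flow.** Fix a sample that satisfies Lemmas 8 and 9, and let $\mathcal L(N)=\hat\Sigma N+N\hat\Sigma$. For either variant, as long as $A$ stays bounded,
$$\dot m=(p_*d^2/n)(I+\Delta)G(m)+O(\alpha).$$
Here the constants may depend on the sample. The energy estimate of Step 1 gives $m=m_*\mathbf 1+O(\alpha)$.

Expand the update to first order in $\alpha$, and note that $\Pi$ kills every multiple of a $\Phi_i$. This gives
$$\Pi\dot A=kp_*^2\alpha\,\Pi\mathcal LA+O(\alpha^2),$$
where $k=2$ for (1) and $k=4$ for the exact gradient. Rescale time by $kp_*^2\alpha$. By Gronwall's inequality, as $\alpha\to0$ the path converges on bounded intervals to $A_0+V$, where
$$\dot V=\mathcal TV+\Pi F,\qquad V(0)=0,\qquad\mathcal T=\Pi\mathcal L\Pi,\qquad F=(\mathcal L-2)A_0.$$
It therefore suffices to analyze $V$ at a time $t\asymp\log^2d$. We can then choose $\alpha_0(d,n)$ so that the approximation is as accurate as needed w.h.p.

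**The spectrum.** Write $v$ and $\ell$ for the common values of the $v_j$ and the $\ell_j$. Let $\mathcal U=\{N:N=N_{11}\}$. The eigenvalues of $\mathcal L$ are sums of two eigenvalues of $\hat\Sigma$, so only $\dim\mathcal U$ of them exceed $v+1+o(1)$. By interlacing, $\mathcal T$ has at most that many eigenvalues above this level.

By Lemma 9 and (3), $\|(\mathcal T-2\ell)N\|_F\le C\nu\|N\|_F$ on $\mathcal U$. Hence the top $\dim\mathcal U$ eigenvalues of $\mathcal T$ are $2\ell+O(\nu)$. Because of the spectral gap, the projection $\mathcal P$ onto their eigenspace is within $O(\nu)$ of the projection onto $\mathcal U$. Also, $\mathcal P\Pi=\mathcal P$.

**The initial signal.** Lemma 8(b) gives $\|PA_0\|_F=o(\nu)$. Since $\hat\Sigma-I=(v-1)P+o(1)$, both $\|F\|_F$ and $\|A_0\hat P\|_F$ are $o(\nu)$. By Lemma 9 and (5),
$$\mathcal PF=F_{11}+o(\nu^2)=2(\ell-1)(A_0)_{11}+o(\nu^2)=2(v-1)m_*\nu^2(\Theta+o(1)).$$
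Since $\nu t\to0$, it follows that, in Frobenius norm,
$$V(t)=\int_0^te^{t'\mathcal T}\Pi F\,\mathrm dt'=\frac{v-1}{v}\,m_*\nu^2e^{2\ell t}(\Theta+o(1))+O\big(\nu e^{(v+1+o(1))t}\big).$$
As $v>1$ and $t\asymp\log^2d$, the first term dominates both the second term and $A_0$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 1

We first show that, in both cases,
$$A=d\,\mathcal X^*a+N,\qquad\|N\|_F\le C(1+R^2)\sqrt n\,\|a\|_2.\tag{14}$$
In case (a), $N=0$. In case (b), let $a_i'$ be the mass of $\pi_i$, and let $\bar\delta_i=\int\delta\,d\pi_i$. Then $\|\bar\delta_i\|\le Ra_i'$. Put
$$N=\sum_iy_i\Big(x_i\bar\delta_i^\top+\bar\delta_ix_i^\top+\int\delta\delta^\top d\pi_i\Big).$$
Its Frobenius norm is at most $(2R\|X\|+R^2\sqrt n)\|a'\|_2$. The coefficient vector is $a=a'+c_0(I+\Delta)^{-1}\mathbf 1$ for some $c_0\ge0$. By nonnegativity,
$$\|a\|_2\ge(1-o(1))\|a'+c_0\mathbf 1\|_2\ge(1-o(1))\|a'\|_2.$$
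This proves (14).

The claim is trivial if $A=0$. Otherwise, (14) and Lemma 8(b) give $\|A-QAQ\|_F\le Ld^{-\kappa}\|QAQ\|_F$. By (2), Chebyshev's inequality and (T3), the signs of $f_A(x)$ and $f_{QAQ}(x)$ agree with probability $1-o(1)$. The second sign depends only on $\xi$, so its error is exactly $1/2$. ∎

### B.2 Proof of Proposition 2

Inner products and norms here are those of $L^2(\mathcal N)$, where $\mathcal N=\mathcal N(0,I)$. The input law has density
$$\tfrac12e^{-\beta^2/2}(\cosh\beta z_1+\cosh\beta z_2)\ge e^{-\beta^2/2}$$
with respect to $\mathcal N$. Moreover,
$$\mathbb E[yf(x)]=\langle f,g_u\rangle,\qquad g_u=\tfrac{1-2q}2e^{-\beta^2/2}(\cosh\beta z_1-\cosh\beta z_2).$$

W.h.p., every training point has $|z_1|,|z_2|\le\beta+2\sqrt{\log d}$. Conditioned on this event, the inputs are i.i.d. with density at most $d^{o(1)}$. By rejection sampling, we may generate them w.h.p. as a subset of $n'=nd^{o(1)}$ standard Gaussian points that are independent of $(u_1,u_2)$. The span of the $K(x_i,\cdot)$ then lies in a space $\mathcal V$ of dimension at most $n'$ that is independent of $(u_1,u_2)$.

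The function $g_u$ is even and averages to zero on every centered sphere. It therefore involves only spherical harmonics of degree at least two, and each such irreducible space has dimension at least $d^2/2$. Schur orthogonality gives, for every fixed $\phi$,
$$\mathbb E_u\langle\phi,g_u\rangle^2\le2\|\phi\|^2\|g_u\|^2/d^2.$$
Sum this over an orthonormal basis of $\mathcal V$. The projection $g_{\mathcal V}$ of $g_u$ onto $\mathcal V$ then satisfies $\mathbb E\|g_{\mathcal V}\|^2\le Cn'/d^2=o(1)$. Finally, every $f\in\mathcal V$ satisfies
$$\mathbb E(f-y)^2\ge1-2\|f\|\|g_{\mathcal V}\|+e^{-\beta^2/2}\|f\|^2\ge1-e^{\beta^2/2}\|g_{\mathcal V}\|^2.$$
Markov's inequality completes the proof. ∎

### B.3 Proof of Proposition 3

Fix $u_2$. By a volume bound, its orthogonal complement contains at least $(c/\delta)^{d-2}$ unit vectors with $\|u\pm u'\|\ge\delta$ for all distinct pairs. Draw $u_1$ uniformly from this set.

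By convexity, the law of one labeled example has relative entropy at most $\beta^2/2$ with respect to $\mathcal N\otimes\operatorname{Unif}\{\pm1\}$. So the sample carries at most $C_0d\beta^2/2$ nats about $u_1$. Fano's inequality [13] bounds the probability of identifying $u_1$ by
$$\frac{C_0d\beta^2/2+\log2}{(d-2)\log(c/\delta)}.$$
This is at most $1/2$ for a small constant $\delta$.

For two candidates $u$ and $u'$, the excess errors of any one classifier sum to at least
$$\int_{\{g_ug_{u'}<0\}}\min(|g_u|,|g_{u'}|)\,d\mathcal N.$$
This integral depends only on $|\langle u,u'\rangle|$, and it is continuous and positive on $[0,1)$. It is therefore at least some $c_\delta>0$ on our set. A classifier with excess error below $c_\delta/2$ would identify $u_1$. Hence the expected excess error is at least $c_\delta/4$. ∎
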